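\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem*{notation}{Notation}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\fm}{\mathfrak m}
\newcommand{\fn}{\mathfrak n}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cH}{\mathcal H^1}

\begin{document}
\title{Bounded versus Fourth-Root Standstill Distances\\ in Model Reference Adaptive Platoons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work studies how the standstill distance that prevents collisions in a model reference adaptive platoon depends on the number $N$ of vehicles. The vehicles have unconstrained third-order linear dynamics with unknown engine parameters in a compact set. They start from steady cruise and use a strictly string stable unidirectional baseline protocol, which may be multi-hop and delayed. The decisive quantity is the total static gain $\beta$ on the baseline inputs received from predecessors. If $\beta=1$, one standstill distance serves for all $N$. If $\beta<1$, as with acceleration feedforward or without communication, a distance of order $N^{1/4}$ is sufficient. This order is also necessary, for every adaptation gain and barrier width, provided that the regressor consists of acceleration and baseline input, the barrier is analytic or absent, and the uncertainty includes an open set of individually stabilized engines with efficiency below an explicit threshold. In that case even a maneuver of size $N^{-k}$ at the head of the platoon closes the last gap by order $(N/\ln N)^{1/4}$, with no disturbance on any follower. The proof constructs exact solutions of the nonlinear platoon in which a slow wave is amplified while barely exciting the adaptive laws.
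\end{abstract}

\begin{IEEEkeywords}
collision avoidance, model reference adaptive control, multi-hop communication, virtual platoon, string stability, fundamental limitations.
\end{IEEEkeywords}

\section{Introduction}

Cooperative Adaptive Cruise Control (CACC) allows identical vehicles to drive at short gaps without amplifying perturbations \cite{ploeg}. If the vehicle-following dynamics are externally positive, the gaps also remain positive \cite{lunze,liu}. Both properties hold for any number of vehicles. Since real engines are neither identical nor known, model reference adaptive control (MRAC) is used to make each vehicle of the actual platoon (AP) track a vehicle of a nominal reference platoon (RP) \cite{harfouch,liu,wen}. The nominal properties are then recovered as time tends to infinity. This leaves open whether the adaptation transients accumulate along the string.

Pandey, Basu Roy and Baldi \cite{pandey} obtained a guarantee that covers the transient. They confine the tracking errors by set-theoretic MRAC \cite{arabi} and compare the AP with a nominal virtual platoon (VP). Collisions are excluded if the standstill distance exceeds a bound that grows at least like $\sqrt N$, where $N$ is the number of followers. They propose multi-hop protocols as future work. Two questions follow: must the standstill distance of an adaptive platoon grow with $N$, and how does the answer depend on what is communicated? Recent composite MRAC designs \cite{wen} improve parameter convergence, but are analyzed on a predecessor-follower pair. Funnel controllers \cite{berger,trakas} are safe at every length, but use a different architecture with no reference model. This work answers both questions for a class of multi-hop MRAC protocols, in terms of the sum $\beta$ of the static gains on the communicated baseline inputs.

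The first contribution is an upper bound. Under a strict string stability assumption on the VP, the gaps of the AP and the VP differ by $O(1)$ if $\beta=1$, and by $O(N^{1/4})$ otherwise. In particular, the controller of \cite{pandey}, started from steady cruise, is safe with an explicit standstill distance that does not depend on $N$.

The second and main contribution is a matching lower bound for $\beta<1$. It concerns the minimal regressor, an analytic barrier (or none), and almost every individually stabilized engine whose efficiency is below an explicit threshold. The required standstill distance is then of order exactly $N^{1/4}$, however fast the adaptation and however narrow the barrier. Moreover, an arbitrarily small maneuver causes a collision in a sufficiently long platoon. Thus two protocols can share the same externally positive VP and the same adaptive law, while only one of them is safe at all lengths. In one example, a five percent loss of efficiency suffices.

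The exponent has a simple explanation. A velocity wave of amplitude $A$ and duration $T$ has acceleration energy $A^2/T$, so the adaptive law barely reacts to it until $A\approx\sqrt T$. Weak engines amplify such a wave over about $T^2$ vehicles, which suggests $A\approx N^{1/4}$. The difficulty is that the amplification resembles a backward heat equation. The adaptive law generates harmonics, and these grow much faster than the wave and can trigger adaptation first. We therefore construct an exact solution in which all harmonics remain controlled.

Some ingredients have precedents. That a communicated control action can decouple a string is known for non-adaptive controllers \cite{sabau1,sabau2}, and Corollary~\ref{cor:source} rests on such a cancellation. The accumulation of disturbances in linear strings is studied in \cite{farnam}. For our lower bound, the inputs to the followers cannot be chosen adversarially, because they must be produced by the adaptive laws. The construction borrows from the Lyapunov--Perron and parameterization methods for invariant manifolds \cite{cabre}, and from Siegel's idea of estimating products of small divisors \cite{siegel}.

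Section~\ref{sec:pre} collects preliminaries. Sections~\ref{sec:model} and~\ref{sec:vp} describe the protocols and the VP. Section~\ref{sec:mrac} proves the upper bound, Section~\ref{sec:wave} constructs the wave, and Section~\ref{sec:ca} combines them in the main theorem.

\begin{notation}
The imaginary unit is $\jmath$. For signals, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are the $\mathcal L_2$ and $\mathcal L_\infty$ norms. For a transfer function, $\|\cdot\|_1$ is the $\mathcal L_1$ norm of its impulse response. The space $\cH$ consists of the complex scalar or vector signals on $\mathbb R$ with $\|f\|^2=\|f\|_2^2+\|\dot f\|_2^2<\infty$. Its elements satisfy
\begin{equation}\label{eq:sob}
\|f\|_\infty^2\le\|f\|_2\|\dot f\|_2 .
\end{equation}
A function of the frequency $\omega$ acts on $\cH$ as a Fourier multiplier. Positive constants $c,C$ may change between occurrences. They never depend on $N$, the vehicle index, or the small parameters $\sigma,\gamma$. We write $f\asymp g$ for $cg\le f\le Cg$.
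\end{notation}

\section{Preliminaries}\label{sec:pre}

\begin{definition}[Barrier function, cf.\ \cite{arabi}]\label{def:barrier}
A barrier function of width $\bar c\in(0,\infty]$ is a $C^1$ function $\psi$ on $[0,\bar c^2)$ such that $\psi(0)=0$, $\psi'\ge\psi_0>0$, $\psi(\varsigma)\to\infty$ as $\varsigma\to\bar c^2$, and $\varsigma\mapsto\psi'(\varsigma^2)$ is locally Lipschitz. It is analytic if it equals a convergent power series near $0$.
\end{definition}

Standard MRAC has $\psi(\varsigma)=\varsigma$. This function and $\varsigma/(\bar c^2-\varsigma)$ are analytic barriers. The function $\varsigma/(\bar c-\sqrt\varsigma)$ used in \cite{pandey} is a barrier that is not analytic.

\begin{definition}[External positivity \cite{lunze}]
A transfer function is externally positive if it has a nonnegative impulse response.
\end{definition}

\begin{definition}[Exponential representation]
Let $\Sigma=\{\zeta\in\mathbb C:|\Im\zeta|\le\vartheta\Re\zeta\}$ with $\vartheta>0$. Let $\fm$ be an $\cH$-valued Borel measure on $\Sigma$, with variation $|\fm|$ and finite norm $\|\fm\|=|\fm|(\Sigma)$. It represents the family of signals
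\[
[\fm](x)=\int e^{\zeta x}\,d\fm(\zeta)\in\cH,\qquad x\le0 .
\]
\end{definition}

These measures form a Banach space. Since $\cH$ is a Hilbert space, each $\fm$ has a density of unit norm with respect to $|\fm|$. If $\fm$ is carried by $\sigma+\Sigma$ with $\sigma>0$, then $\|[\fm](x)\|\le e^{\sigma x}\|\fm\|$.

\begin{lemma}\label{lem:lift}
Let $\cN(\xi)=\sum_{n\ge3}\cN_n(\xi,\dots,\xi)$, where $\cN_n$ is a complex $n$-linear map between $\cH$ spaces of norm at most $C^n$. For small $\gamma$, the map $\cN$ extends to measures on $\sigma+\Sigma$ of norm at most $\gamma$, with $\cN(0)=0$ and $[\cN(\fm)](x)=\cN([\fm](x))$. For any two such measures,
\begin{equation}\label{eq:dom}
|\cN(\fm)-\cN(\fm')|\le|\fm-\fm'|*\mathfrak p ,
\end{equation}
where $\mathfrak p$ is a positive measure on $2\sigma+\Sigma$ of mass at most $C\gamma^2$.
\end{lemma}

\begin{proof}
Apply $\cN_n$ to the densities of $\fm_1,\dots,\fm_n$, and push the resulting measure forward by $(\zeta_1,\dots,\zeta_n)\mapsto\sum_i\zeta_i$. The result represents $\cN_n([\fm_1](x),\dots,[\fm_n](x))$ and has variation at most $C^n|\fm_1|*\dots*|\fm_n|$. Changing one argument at a time gives \eqref{eq:dom} with $\mathfrak p=\sum_{n\ge3}nC^n(|\fm|+|\fm'|)^{*(n-1)}$. This measure is carried by $2\sigma+\Sigma$ because $\Sigma$ is a convex cone.
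\end{proof}

\section{Platoon Model}\label{sec:model}

Follower $j\in\{1,\dots,N\}$ obeys \cite{harfouch,pandey}
\begin{equation}\label{eq:veh}
\dot y_j=v_j,\qquad \dot v_j=a_j,\qquad \tau_j\dot a_j=-a_j+\Lambda_j(u_j+w_j).
\end{equation}
The time constant $\tau_j>0$ and the efficiency $\Lambda_j>0$ are unknown. The input has a baseline part $u_j$ and an adaptive part $w_j$. With vehicle length $L_j$, standstill distance $r$ and time gap $h>0$, the gap and the spacing error are
\[
d_j=y_{j-1}-y_j-L_j,\qquad e_j=d_j-r-hv_j .
\]
A collision means $d_j\le0$. As in \cite{pandey}, inputs and velocities are unconstrained.

\subsection{Baseline Controller}

For a nominal time constant $\bar\tau>0$ and gains $k_p>0$, $k_d>\bar\tau k_p$, put
\[
H=1+hs,\qquad K=k_p+k_ds,\qquad M=s^2(\bar\tau s+1),\qquad p=M+K .
\]
The polynomial $p$ is Hurwitz. Each follower receives signals from $R\ge1$ predecessors and applies
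\begin{equation}\label{eq:base}
u_j=\frac KH e_j+u_j^{\rm ff},\qquad
u_j^{\rm ff}=\sum_{k=1}^R\big(F^u_ku_{j-k}+F^a_ka_{j-k}+F^e_ke_{j-k}\big).
\end{equation}
Each filter is a finite sum of stable proper real-rational functions multiplied by constant delays, and the $F^u_k$ are strictly proper. Write $F^u(z,s)=\sum_kF^u_k(s)z^k$, and likewise $F^a$ and $F^e$. Define
\begin{equation}\label{eq:beta}
\beta=F^u(1,0),\qquad \alpha=F^a(1,0),\qquad q(z)=k_p+F^e(z,0).
\end{equation}

For $t\le0$, all vehicles cruise at a speed $v_c\ge0$ with $e_j=a_j=u_j=w_j=0$. Transfer functions act on deviations from this motion. The vehicles $j\le0$ form the head of the platoon. A \emph{maneuver} consists of $C^2$ trajectories $y_{-R},\dots,y_0$ and continuous broadcast signals $u_{1-R},\dots,u_0$. Its \emph{size} is the supremum of $|v_j-v_c|$, $|a_j|$, $|e_j|$ and $|u_j|$ over time and $1-R\le j\le0$. If $R=1$ and $F^u=F^e=0$, only the leader trajectory $y_0$ matters.

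\section{Virtual Platoon and Its Properties}\label{sec:vp}

The VP, marked by a subscript $v$, is \eqref{eq:veh}--\eqref{eq:base} with $(\tau_j,\Lambda_j)=(\bar\tau,1)$ and $w_j=0$. It is driven by the same maneuver as the AP. A maneuver is \emph{admissible} if $v_0\ge0$ and $d_{v,j}\ge r$ at all times and for all followers. This is the property that external positivity supplies in \cite{pandey}.

\subsection{String Stability}

Let $z$ stand for the passage from a vehicle to its predecessor. The characteristic function of the VP is
\begin{equation}\label{eq:D}
D(z,s)=(1-F^u)M-s^2F^a+(K/H+F^e)(H-z).
\end{equation}
It satisfies $D(z,0)=q(z)(1-z)$. Also, $D=p\,(1-\sum_{k=1}^{R+1}G_kz^k)$, where the stable strictly proper $G_k(s)$ transmits the motion of the $k$th predecessor. Expand $p/D=\sum_{n\ge0}\Phi_n(s)z^n$. The following is assumed throughout.

\begin{assumption}[Strict string stability]\label{as:ss}
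The polynomial $q$ has no zero in $|z|\le1$, and there are $c_0,C_0>0$ such that
\[
|\Phi_n(\jmath\omega)|\le C_0e^{-c_0n\min(\omega^2,1)}\qquad\text{for all }n\ge0,\ \omega\in\mathbb R .
\]
\end{assumption}

The inequality holds if $\sum_k|G_k(\jmath\omega)|\le1-c\min(\omega^2,1)$, by induction in $\Phi_n=\sum_kG_k\Phi_{n-k}$. Convergence of the series for $p/D$ gives
\begin{equation}\label{eq:nozero}
D(z,\jmath\omega)\ne0\qquad\text{for }|z|<e^{c_0\min(\omega^2,1)} .
\end{equation}

\begin{remark}\label{rem:ex}
Take weights $\pi_k\ge0$ with $\pi_1>0$ and $\sum_k\pi_k=1$, and set
\[
F^u_k=\frac{\beta\pi_k}{H^k},\qquad
F^a_k=\frac{(1-\beta)\pi_k(\bar\tau s+1)}{H^k},\qquad
F^e_k=\frac{K}{H^{k+1}}\sum_{l>k}\pi_l .
\]
Then $G_k=\pi_k/H^k$ is externally positive and independent of $\beta$, and Assumption~\ref{as:ss} holds. For $R=1$, the choice $\beta=1$ is the protocol of \cite{ploeg,harfouch,pandey}, while $\beta=0$ feeds forward the measured acceleration. Operation without communication also has $\beta=0$, and is covered whenever it satisfies Assumption~\ref{as:ss}. Delays do not change $\beta$.
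\end{remark}

\subsection{Response to Small Maneuvers}

\begin{lemma}\label{lem:vp}
Let $0<\sigma\le1$. Suppose that $\sqrt\sigma(v_0-v_c)$ and $a_j,e_j,u_j$, $1-R\le j\le0$, have $\cH$ norms at most $\varepsilon$. Then $\|d_{v,j}-r-hv_c\|_\infty\le C\sigma^{-1/4}\varepsilon$ for all $j\ge1$.
\end{lemma}

\begin{proof}
In deviation variables, let $y=\sum_{j\ge1}y_{v,j}z^j$ and $e=\sum_{j\ge1}e_{v,j}z^j=(z-H)y+zy_0$. Let the polynomial $b(z)$ collect the terms of the $u^{\rm ff}_j$ that come from the head. Then
\begin{align*}
Dy&=z(K/H+F^e)y_0+b,\\
De&=z\big((1-F^u)(\bar\tau s+1)-F^a\big)a_0+(z-H)b .
\end{align*}
On $s=\jmath\omega$, all coefficients of $1/D$ are bounded by $C(1+|\omega|)^{-3}$. Multiplying the first identity by $s$ and by $s^2$, we find that $\sqrt\sigma v_{v,j}$, $a_{v,j}$ and $e_{v,j}$ have $\cH$ norms at most $C\varepsilon$. Apply \eqref{eq:sob} to $v_{v,j}$ and $e_{v,j}$.
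\end{proof}

\section{MRAC Augmented Multi-Hop Platooning}\label{sec:mrac}

\subsection{Reference Dynamics and Adaptive Law}

Vehicle $j$ of the RP has the nominal engine and no adaptive input. It applies \eqref{eq:base} with its own spacing error to the actual predecessor and with the actual signal $u_j^{\rm ff}$. The feedforward therefore cancels from the difference $\tilde x_j=(\tilde e_j,\tilde v_j,\tilde a_j,\tilde u_j)^T$ between the AP and the RP:
\begin{equation}\label{eq:err}
\dot{\tilde x}_j=A_m\tilde x_j+Bm_j,\qquad
A_m=\begin{bmatrix}0&-1&-h&0\\0&0&1&0\\0&0&-\frac1{\bar\tau}&\frac1{\bar\tau}\\ \frac{k_p}h&-\frac{k_d}h&-k_d&-\frac1h\end{bmatrix},\qquad
B=\begin{bmatrix}0\\0\\ \frac1{\bar\tau}\\0\end{bmatrix}.
\end{equation}
The characteristic polynomial of $A_m$ is proportional to $Hp$, so $A_m$ is Hurwitz. The mismatch is
\begin{equation}\label{eq:mis}
m_j=\bar\tau\dot a_j+a_j-u_j=\theta_j\big(w_j-k_j^{*T}\phi_j\big),
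\end{equation}
where $\theta_j=\bar\tau\Lambda_j/\tau_j$, $\phi_j=(a_j,u_j)^T$ and $k_j^*=\theta_j^{-1}(\bar\tau/\tau_j-1,\,1-\theta_j)^T$. We call this $\phi_j$ the \emph{minimal regressor}. The present section also allows the full regressor $(e_j,v_j,a_j,u_j)^T$ of \cite{pandey}, with $k_j^*$ padded by zeros. The adaptive law is
\begin{equation}\label{eq:law}
w_j=\hat k_j^T\phi_j,\qquad
\dot{\hat k}_j=-\Gamma\psi'(\tilde x_j^TP\tilde x_j)\,\phi_jB^TP\tilde x_j,\qquad \hat k_j(0)=0,
\end{equation}
where $\Gamma$ and $Q$ are symmetric positive definite and $A_m^TP+PA_m=-Q$. The next estimate is standard \cite{arabi,pandey}.

\begin{lemma}\label{lem:lyap}
For every maneuver the solution exists for all time and is unique. It satisfies $\tilde x_j^TP\tilde x_j<\bar c^2$ and
\[
\|\tilde x_j\|_2^2\le E_j^2:=\frac{\theta_jk_j^{*T}\Gamma^{-1}k_j^*}{\psi_0\lambda_{\min}(Q)} .
\]
\end{lemma}

\begin{proof}
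The function $V_j=\psi(\tilde x_j^TP\tilde x_j)+\theta_j(\hat k_j-k_j^*)^T\Gamma^{-1}(\hat k_j-k_j^*)$ has derivative $-\psi'\,\tilde x_j^TQ\tilde x_j$. This gives both bounds and keeps $(\tilde x_j,\hat k_j)$ in a compact subset of its domain. The reference vehicle is linear with continuous inputs, so existence and uniqueness follow by induction on $j$.
\end{proof}

\subsection{Distance between the Actual and the Virtual Platoon}

\begin{theorem}\label{th:upper}
Under Assumption~\ref{as:ss}, there is a constant $C$, depending only on the baseline protocol, such that for all engines, barriers and maneuvers, and for either regressor,
\[
\|d_j-d_{v,j}\|_\infty\le C\max_{i\le j}E_i\cdot
\begin{cases}1,&\beta=1,\\ j^{1/4},&\beta\ne1.\end{cases}
\]
\end{theorem}

\begin{proof}
Let $\eta_j=\int_0^t\tilde v_j$. From \eqref{eq:err} we get $\tilde e_j=-H\eta_j$, $\tilde u_j=-K\eta_j$ and $M\eta_j=\tilde u_j+m_j$. Hence $m_j=p\eta_j=-(p/H)\tilde e_j$.

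Let $\check y=\sum_{j\ge1}(y_j-y_{v,j})z^j$ and $m=\sum_{j\ge1}m_jz^j$. The corresponding differences of the spacing errors and of the baseline inputs are $(z-H)\check y$ and $M\check y-m$. Thus \eqref{eq:base} gives $D\check y=(1-F^u)m$. The difference of the gaps is $(z-1)\check y$, so
\begin{equation}\label{eq:S}
d_j-d_{v,j}=\sum_{n=0}^{j-1}S_n\tilde e_{j-n},\qquad
S=\sum_{n\ge0}S_nz^n=\frac{(1-z)(1-F^u)}{H}\,\frac pD .
\end{equation}
Each $S_n$ is stable. For $|\omega|\ge1$, Assumption~\ref{as:ss} gives $|S_n(\jmath\omega)|\le Ce^{-cn}/|\omega|$.

For $s=\jmath\omega$ with $|\omega|\le1$, let $\mathcal A$ be the algebra of power series in $z$ whose coefficients decay exponentially, uniformly in $\omega$. It contains $1/q$. Since $D-q(z)(1-z)\in s\mathcal A$, we have $1-z\in D\mathcal A+s\mathcal A$. If $\beta=1$, then also
\[
1-F^u\in(1-z)\mathcal A+s\mathcal A\subset D\mathcal A+s\mathcal A .
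\]
Therefore $S\in\mathcal A+s^l\mathcal A\,p/D$, with $l=2$ if $\beta=1$ and $l=1$ otherwise. It follows that $|S_n(\jmath\omega)|\le Ce^{-cn}+C|\omega|^le^{-cn\omega^2}$ on $|\omega|\le1$.

By Parseval's identity, the impulse response of $S_n$ has $\mathcal L_2$ norm at most $C(1+n)^{-(2l+1)/4}$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:lyap} give
\[
\|d_j-d_{v,j}\|_\infty\le C\max_{i\le j}E_i\sum_{n=0}^{j-1}(1+n)^{-(2l+1)/4}.
\]
The sum is bounded for $l=2$ and is $O(j^{1/4})$ for $l=1$.
\end{proof}

For the protocol of \cite{pandey}, the barrier alone gives an explicit bound.

\begin{corollary}\label{cor:source}
Let $R=1$, $F_1^u=1/H$, $F^a=F^e=0$ and $\bar c<\infty$. Let $\bar v_0$ be the velocity of a nominal leader with input $u_0$, and suppose that $\bar v_0\ge0$. If
\[
r>2\bar c\sqrt{\frac{1+h^2}{\lambda_{\min}(P)}}
+\left(\Big\|\frac M{sp}\Big\|_1+h\Big\|\frac Kp\Big\|_1\right)\|v_0-\bar v_0\|_\infty,
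\]
then no collision occurs, for any $N$ and any engines.
\end{corollary}

\begin{proof}
Here $S=(1-z)/H$, so $d_j-d_{v,j}=\eta_{j-1}-\eta_j$ with $\eta_0=0$. Moreover, $|\eta_j|=|\tilde e_j+h\tilde v_j|\le\bar c\sqrt{(1+h^2)/\lambda_{\min}(P)}$.

Behind the nominal leader, the VP has $e_{v,j}=0$ and $h\dot v_{v,j}=v_{v,j-1}-v_{v,j}$. Its velocities are nonnegative, so its gaps are at least $r$. The difference $v_0-\bar v_0$ enters the first gap through $M/(sp)+hK/(Hp)$, and the $j$th gap, $j\ge2$, through $hK/(H^jp)$. Since $\|H^{-j}\|_1=1$, the claim follows.
\end{proof}

The adaptive leader of \cite[Theorem~3]{pandey} keeps $\|v_0-\bar v_0\|_\infty$ below a constant multiple of $\bar c$. Thus the condition is independent of $N$ for that design as a whole.

\section{Slow Waves in the Actual Platoon}\label{sec:wave}

In this section $\beta<1$, the regressor is minimal, and $\psi$ is analytic. All followers have the same engine $(\tau,\Lambda)$, with
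\begin{equation}\label{eq:weak}
0<\tau<\frac{k_d}{k_p},\qquad 0<\Lambda<\Lambda_*:=\frac{1-\beta}{\alpha+q(1)h^2/2}.
\end{equation}
Put $M_*=s^2(\tau s+1)/\Lambda$ and $p_*=M_*+K$. The first condition makes $p_*$ Hurwitz, so the baseline controller stabilizes each individual vehicle. In the construction, $y_j$ and $v_j$ denote deviations from cruise. Their dynamics involve neither $r$ nor $v_c$.

\subsection{Dispersion Relation}

Let $D_*$ be \eqref{eq:D} with $M_*$ in place of $M$. For the mode $e^{\zeta j+\jmath\omega(t-hj)}$, passing to the predecessor multiplies by $z=e^{\jmath h\omega-\zeta}$. We use this value of $z$ and $s=\jmath\omega$ from now on, and set $\Delta(\zeta,\omega)=D_*(z,s)$. The properness of the filters gives
\begin{equation}\label{eq:inf}
\left|\frac{\Delta(\zeta,\omega)}{p_*(\jmath\omega)}-1\right|\le\frac{Ce^{-\Re\zeta}}{1+|\omega|}\qquad(\Re\zeta\ge0).
\end{equation}

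\begin{lemma}\label{lem:zeros}
We have $0<\Lambda_*<1$. For almost every $(\tau,\Lambda)$ satisfying \eqref{eq:weak}, the function $\Delta$ has finitely many zeros $(\zeta_i,\omega_i)$, $0\le i\le n_0$, in $[0,\infty)\times\mathbb R$. Near each of them, for complex $\zeta$,
\begin{equation}\label{eq:fac}
|\Delta(\zeta,\omega)|\asymp|\zeta-\lambda_i(\omega)|
\end{equation}
with $\lambda_i$ analytic. Moreover:
\begin{enumerate}[i)]
\item $(\zeta_0,\omega_0)=(0,0)$ and $\lambda_0(\omega)=\mu\omega^2+\jmath\nu\omega^3+O(\omega^4)$, with $\mu>0$ and real $\nu\ne0$.
\item For $i\ge1$, $\zeta_i>0$ and $\Im\lambda_i'(\omega_i)\ne0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $q(0)=k_p$, Assumption~\ref{as:ss} gives $q(1)>0$. Expansion at the origin yields
\[
\Delta=q(1)(\zeta-\mu\omega^2)+O(|\zeta|^2+|\zeta\omega|+|\omega|^3),\qquad
\mu=\frac{(1-\beta)/\Lambda-\alpha}{q(1)}-\frac{h^2}2 .
\]
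The implicit function theorem gives $\lambda_0$ and \eqref{eq:fac}. The symmetry $\Delta(\bar\zeta,-\omega)=\overline{\Delta(\zeta,\omega)}$ makes the cubic coefficient of $\lambda_0$ imaginary.

For the nominal engine, \eqref{eq:nozero} forces $\Re\lambda_0\le-c_0\omega^2$. Hence $\alpha+q(1)h^2/2>1-\beta>0$. This shows that $0<\Lambda_*<1$ and that $\mu>0$ for $\Lambda<\Lambda_*$. The parameter $\tau$ enters $\Delta$ only through $(1-F^u)\tau s^3/\Lambda$. So $\nu$ is affine in $\tau$ with slope $(1-\beta)/(\Lambda q(1))\ne0$, and $\nu\ne0$ almost everywhere. The origin is then isolated among the real zeros.

Since $\Delta(\zeta,0)=q(e^{-\zeta})(1-e^{-\zeta})$, every other zero with $\zeta\ge0$ has $\omega\ne0$. At such a zero $F^u\ne1$, because $\Delta=D+(1-F^u)(M_*-M)$ and $D\ne0$ by \eqref{eq:nozero}. On the open set $O=\{(\zeta,\omega)\in\mathbb R^2:\omega\ne0,\ F^u\ne1\}$ we can write
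\[
\Delta=-\omega^2(1-F^u)\big[(1/\Lambda-J_1)+\jmath\omega(\tau/\Lambda-J_2)\big],
\]
where $J=(J_1,J_2):O\to\mathbb R^2$ is smooth and independent of $(\tau,\Lambda)$. By Sard's theorem, the critical values of $J$ form a null set. So does $J(O\cap\{\zeta=0\})$. If $(1/\Lambda,\tau/\Lambda)$ avoids both sets, each remaining zero has $\zeta>0$, and $\partial_\zeta\Delta$ and $\partial_\omega\Delta$ are linearly independent over $\mathbb R$ there. This gives \eqref{eq:fac} and ii). All the zeros are isolated, and by \eqref{eq:inf} they lie in a compact set, so there are finitely many.
\end{proof}

Fix such an engine. Choose $\rho\in(0,1)$, smaller than every $\zeta_i$ with $i\ge1$, such that the boxes
\[
U_i=\{(\zeta,\omega)\in\mathbb C\times\mathbb R:|\zeta-\zeta_i|<\rho,\ |\omega-\omega_i|<\rho\}
\]
are disjoint and \eqref{eq:fac} holds on the boxes of twice the size. For small $\rho$, Lemma~\ref{lem:zeros} also gives the following on $|\omega-\omega_i|<\rho$.
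\begin{itemize}
\item For $i\ge1$, $\Re\lambda_i=f_i(\Im\lambda_i)$ with $f_i$ Lipschitz on $\mathbb R$.
\item $\Re\lambda_0\ge\mu\omega^2/2$ and $|\Im\lambda_0|=g(\Re\lambda_0)$. Here $g(0)=0$ and $1.4g_0\sqrt\varsigma\le g'(\varsigma)\le1.6g_0\sqrt\varsigma$, with $g_0=|\nu|\mu^{-3/2}$. We extend $g$ to $[0,\infty)$ with these bounds.
\end{itemize}
For $0<\epsilon\le\rho$, define
\[
\vartheta=1.15g_0\sqrt\epsilon,\qquad \kappa=\vartheta/100,\qquad f_0(b)=\max\{0.9\epsilon,\ g^{-1}(|b|)\},
\]
and let $\Sigma$ be the cone with slope $\vartheta$. Note that $\vartheta\operatorname{Lip}(f_0)\le1.15/(1.4\sqrt{0.9})<0.9$. Fix $\epsilon$ so small that $\vartheta\le1$, that $\vartheta\operatorname{Lip}(f_i)\le0.9$ and $\epsilon<\zeta_i-\rho$ for $i\ge1$, and that
\begin{equation}\label{eq:away}
|\Delta(\zeta,\omega)|\ge c(1+|\omega|)^3\qquad\text{on }(\Sigma\times\mathbb R)\setminus\textstyle\bigcup_iU_i .
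\end{equation}
The last condition follows from \eqref{eq:inf} and compactness, since $\Sigma$ shrinks to $[0,\infty)$ as $\epsilon\to0$. The functions $\ell_i(\zeta)=\Re\zeta-f_i(\Im\zeta)$ are Lipschitz and satisfy
\begin{equation}\label{eq:mono}
\ell_i(\zeta+\zeta')\ge\ell_i(\zeta)+\tfrac1{10}\Re\zeta'\qquad(\zeta'\in\Sigma).
\end{equation}

\subsection{Linear Response}

Let $0<\sigma\le\epsilon/1000$. This parameter sets the growth rate of the wave per vehicle. We collect the signals of a vehicle in
\[
\xi=(\sigma y,\ \sqrt\sigma\,v,\ a,\ e,\ u,\ w)\in\cH .
\]
A family $\xi(x)$, $x\le0$, is a \emph{wave} if the signals $t\mapsto\xi(x)(t-hx)$ satisfy the linear equations \eqref{eq:veh}--\eqref{eq:base} on $t\in\mathbb R$, with $x-k$ as the $k$th predecessor of $x$. The adaptive law is not yet imposed. By \eqref{eq:sob}, every wave satisfies
\begin{equation}\label{eq:vsup}
\|v(x)\|_\infty\le\sigma^{-1/4}\|\xi(x)\| .
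\end{equation}
Define
\[
\Pi(\zeta,\omega)=(\sigma,\ \sqrt\sigma s,\ s^2,\ z-H,\ M_*,\ 0),\qquad
T(\zeta,\omega)=\frac{1-F^u}{\Delta}\,\Pi+(0,0,0,0,-1,1).
\]
Substitution shows that $e^{\zeta x}T(\zeta,\cdot)w$ is a wave with last component $e^{\zeta x}w$, whenever $T(\zeta,\cdot)$ is bounded on the frequencies present in $w$. For $\Re\zeta\ge\sigma$ we have $|\Pi|\le C(1+|\omega|)^3$, and $|\Pi|\le C(|\zeta|+\omega^2)$ on the doubled box $U_0$.

The next lemma deals with the poles of $T$. Put $Z=\{\zeta\in3\sigma+\Sigma:\Re\zeta>\epsilon\}$.

\begin{lemma}\label{lem:R}
There are a Borel function $W$ with $1\le W\le e^{C_1/\sigma}$, where $C_1$ is independent of $\sigma$, and a linear map $\cR$ from measures on $3\sigma+\Sigma$ to measures on $2\sigma+\Sigma$, with the following properties. The family $[\cR\fn]$ is a wave with last component $[\fn]$, and:
\begin{enumerate}[i)]
\item If $\fn$ is carried by $\{\Re\zeta\le\epsilon\}$, then $\|\cR\fn\|\le C\|\fn\|$.
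\item If $\fn$ is carried by $Z$ and $\zeta''\in2\sigma+\Sigma$, then the translate of $\cR\fn$ by $\zeta''$ is carried by $Z$, and
\[
\int W(\zeta+\zeta'')\,d|\cR\fn|(\zeta)\le C\|\fn\|_W,\qquad\text{where }\|\fn\|_W=\int W\,d|\fn| .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{1) Definition of $\cR$.} Let $\delta=\kappa\Re\zeta$ if $\Re\zeta\le\epsilon$, and $\delta=\kappa\sigma$ otherwise. Let $\Omega_\zeta$ be the set of frequencies such that $(\zeta,\omega)\in U_i$ and $|\zeta-\lambda_i(\omega)|<\delta/2$ for some $i$. The mean value property gives the exact identity
\begin{equation}\label{eq:sweep}
e^{\zeta x}w=e^{\zeta x}(1-\mathbf 1_{\Omega_\zeta})w
+\frac1{2\pi}\int_0^{2\pi}e^{(\zeta+\delta e^{\jmath\varphi})x}\,\mathbf 1_{\Omega_\zeta}w\,d\varphi .
\end{equation}
It moves the nearly resonant part of a point mass $w$ at $\zeta$ onto a circle. On this point mass, $\cR$ is defined by applying $T(\zeta',\cdot)$ to each term on the right with exponent $\zeta'$. For a general measure, we integrate this rule against $|\fn|$, with $w$ the density of $\fn$.

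\emph{2) Support.} The disc of radius $\kappa\sigma$ about $\sigma$ lies in $\Sigma$. For $\zeta\in Z$, it follows that $\zeta'\in2\sigma+\Sigma$ and
\begin{equation}\label{eq:step}
\zeta'+\zeta''\in\zeta+\sigma+\Sigma\subset Z .
\end{equation}
Now let $\varsigma=\Re\zeta\in[3\sigma,\epsilon]$ and suppose that $\Omega_\zeta$ is not empty. Only $i=0$ can occur. On the circle, $\Re\zeta'\ge0.99\varsigma$ and
\[
|\Im\zeta'|\le g(1.005\varsigma)+1.5\kappa\varsigma\le\vartheta\varsigma\big(0.94\sqrt{\varsigma/\epsilon}+0.015\big).
\]
Thus $\zeta'\in2\sigma+\Sigma$ if $0.94\sqrt{\varsigma/\epsilon}+2\sigma/\varsigma\le0.975$. This holds, since the left side is at most $0.235+2/3$ for $\varsigma\le\epsilon/16$, and at most $0.94+0.032$ otherwise.

\emph{3) Multiplier bounds.} If $(\zeta,\omega)$ lies in no box, then $\zeta'=\zeta$ and $|T|\le C$ by \eqref{eq:away}. If $(\zeta,\omega)\in U_i$, then in both terms of \eqref{eq:sweep}
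\begin{equation}\label{eq:dist}
|\zeta'-\lambda_i(\omega)|\ge\tfrac12\max\{\delta,\ |\zeta-\lambda_i(\omega)|\}.
\end{equation}
For $\Re\zeta\le\epsilon$ we have $i=0$, $\delta\asymp|\zeta|\asymp|\zeta'|$ and $|\lambda_0|\ge\mu\omega^2/2$. The right side of \eqref{eq:dist} is then at least $c(|\zeta'|+\omega^2)$. Hence $|T(\zeta',\omega)|\le C$, which proves i).

For $\zeta\in Z$ we claim that $|\zeta-\lambda_i(\omega)|\ge c|\ell_i(\zeta)|$. This follows from $\ell_i(\lambda_i(\omega))=0$, except when $i=0$ and $\Re\lambda_0(\omega)<0.9\epsilon$. In that case $|\zeta-\lambda_0(\omega)|\ge0.1\epsilon$, and $\ell_0$ is bounded on the box. Therefore
\begin{equation}\label{eq:Tbound}
|T(\zeta',\omega)|\le C\prod_{i=0}^{n_0}\chi(\ell_i(\zeta)),\qquad
\chi(\ell)=\max\Big\{1,\frac1{\max\{\sigma,|\ell|\}}\Big\}.
\end{equation}
In particular, $\cR$ is well defined.

\emph{4) The weight.} Put
\[
W_1(\ell)=\prod_{n\in\mathbb Z,\ n\sigma/10\ge\ell}\chi(n\sigma/10),\qquad W(\zeta)=\prod_{i=0}^{n_0}W_1(\ell_i(\zeta)).
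\]
The function $W_1$ is nonincreasing, and
\[
0\le\ln W_1\le\ln\frac1\sigma+2\sum_{1\le n\le10/\sigma}\ln\frac{10}{n\sigma}\le\frac{21}\sigma .
\]
The interval $[\ell,\ell+\sigma/10)$ contains one grid point, at which $\chi$ is at least $\chi(\ell)/2$. Hence $\chi(\ell)W_1(\ell+\sigma/10)\le2W_1(\ell)$. Together with \eqref{eq:mono}, \eqref{eq:step} and \eqref{eq:Tbound}, this yields $|T(\zeta',\omega)|\,W(\zeta'+\zeta'')\le CW(\zeta)$. Integration gives ii).
\end{proof}

\subsection{Nonlinear Wave}

For signals on the whole time axis, the adaptive law \eqref{eq:law} reads $w=\cN(\xi)$, where
\begin{equation}\label{eq:N}
\cN(\xi)(t)=-\phi(t)^T\Gamma\int_{-\infty}^t\psi'(\tilde x^TP\tilde x)\,\phi\,B^TP\tilde x\,dt',\qquad
\tilde x=(sI-A_m)^{-1}B\theta\,(w-k^{*T}\phi).
\end{equation}
Both $\phi$ and $\tilde x$ are bounded linear functions of $\xi\in\cH$, uniformly in $\sigma$. By \eqref{eq:sob} and the Cauchy--Schwarz inequality, scalar signals satisfy
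\[
\|b_1b_2\|\le C\|b_1\|\|b_2\|,\qquad \Big\|b_1\int_{-\infty}^tb_2b_3\Big\|\le C\|b_1\|\|b_2\|\|b_3\| .
\]
Expanding $\psi'$ in its power series shows that $\cN$ satisfies the hypothesis of Lemma~\ref{lem:lift}. It is also causal and commutes with time shifts.

\begin{proposition}\label{prop:wave}
For every sufficiently small $\gamma>0$ and every $\sigma\le\sigma_0(\gamma)$, there is a real wave with
\[
w(x)=\cN(\xi(x)),\qquad\|\xi(x)\|\le C\gamma e^{\sigma x},\qquad v(0)(0)\le-c\gamma\sigma^{-1/4}.
\]
\end{proposition}

\begin{proof}
\emph{1) A free wave.} The symmetric band $\mathcal I=\{\omega:|\mu\omega^2-3\sigma/2|\le\kappa\sigma/4\}$ has length $\asymp\sqrt\sigma$. Define
\[
\xi^0(x)(t)=-\gamma\sigma^{-3/4}\int_{\mathcal I}e^{\lambda_0(\omega)x+\jmath\omega t}\,\frac{\Pi(\lambda_0(\omega),\omega)}{\jmath\omega}\,d\omega .
\]
This is a wave with $w=0$, because $\Delta(\lambda_0(\omega),\omega)=0$. For small $\sigma$, we have $|\lambda_0-3\sigma/2|\le\kappa\sigma/2$ and $|\Pi/\omega|\le C\sqrt\sigma$ on $\mathcal I$. The circle $|\zeta-3\sigma/2|=\kappa\sigma$ lies in $\sigma+\Sigma$. Cauchy's formula for $e^{\lambda_0x}$ on this circle and Parseval's identity give $\xi^0=[\fm_0]$, with $\fm_0$ carried by the circle and $\|\fm_0\|\le C\gamma$.

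\emph{2) Harmonics with $\Re\zeta\le\epsilon$.} Consider, among measures on $\sigma+\Sigma$, the equation
\[
\fm_1=\fm_0+\cR\big(\mathbf 1_{\{\Re\zeta\le\epsilon\}}\cN(\fm_1)\big).
\]
By Lemma~\ref{lem:lift}, $\cN(\fm_1)$ is carried by $3\sigma+\Sigma$. By Lemma~\ref{lem:R}\,i), the right side has Lipschitz constant $C\gamma^2$ on the ball of radius $2\|\fm_0\|$. For small $\gamma$ it has a fixed point. The correction $\fm_1-\fm_0$ is carried by $2\sigma+\Sigma$ and has norm at most $C\gamma^3$.

Put $X_0=(C_1+1)/\epsilon$ and $X=X_0/\sigma$, and let $\fm_2=e^{-\zeta X}\fm_1$. Then $[\fm_2](x)=[\fm_1](x-X)$ and $\cN(\fm_2)=e^{-\zeta X}\cN(\fm_1)$. So $[\fm_2]$ is a wave with last component $[\cN(\fm_2)-\mathfrak r]$, where $\mathfrak r=\mathbf 1_Z\cN(\fm_2)$ satisfies
\[
\|\mathfrak r\|_W\le e^{C_1/\sigma}e^{-\epsilon X}\|\cN(\fm_1)\|\le e^{-1/\sigma}.
\]

\emph{3) The remaining harmonics.} Consider, among measures on $Z$ with $\|\fn\|_W\le\gamma$, the equation
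\begin{equation}\label{eq:stage2}
\fn=\mathfrak r+\cN(\fm_2+\cR\fn)-\cN(\fm_2).
\end{equation}
Since $W\ge1$, Lemma~\ref{lem:R}\,ii) gives $\|\fm_2+\cR\fn\|\le C\gamma$. By \eqref{eq:dom} and the same lemma, the right side is carried by $Z$. Its values at $\fn$ and $\fn'$ differ in $\|\cdot\|_W$ by at most
\[
\iint W(\zeta+\zeta'')\,d|\cR(\fn-\fn')|(\zeta)\,d\mathfrak p(\zeta'')\le C\gamma^2\|\fn-\fn'\|_W .
\]
If $C\gamma^2\le1/2$ and $e^{-1/\sigma}\le\gamma/2$, there is a fixed point with $\|\fn\|_W\le2e^{-1/\sigma}$.

Set $\fm=\fm_2+\cR\fn$ and $\xi=[\fm]$. By \eqref{eq:stage2}, the last component of this wave is
\[
[\cN(\fm_2)-\mathfrak r+\fn]=[\cN(\fm)]=\cN(\xi).
\]
The measure $\fm$ is carried by $\sigma+\Sigma$ and has norm at most $C\gamma$, which gives the bound on $\|\xi(x)\|$. The band, the family of boxes and the multipliers are symmetric under $(\zeta,\omega)\mapsto(\bar\zeta,-\omega)$. Both iterations therefore preserve the property that conjugate sets have conjugate measures. Hence $\xi$ is real.

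\emph{4) The velocity.} On $\mathcal I$ we have $X\Re\lambda_0\le2X_0$ and $X\Im\lambda_0=O(\sqrt\sigma)$. For small $\sigma$, the free wave thus has velocity
\[
v^0(-X)(0)=-\gamma\sigma^{-3/4}\int_{\mathcal I}e^{-\lambda_0(\omega)X}d\omega\le-c\gamma e^{-2X_0}\sigma^{-1/4}.
\]
Applying \eqref{eq:vsup} to the two corrections gives
\[
v(0)(0)\le-\sigma^{-1/4}\big(e^{-2X_0}(c\gamma-C\gamma^3)-Ce^{-1/\sigma}\big).
\]
Choose $\gamma$ small, and then $\sigma$ small.
\end{proof}

\subsection{Excitation from Steady Cruise}

\begin{theorem}\label{th:lower}
Let Assumption~\ref{as:ss} hold with $\beta<1$, and use the minimal regressor. For almost every $(\tau,\Lambda)$ satisfying \eqref{eq:weak}, and for all $\Gamma$, $Q$ and analytic $\psi$, there are $c,C,\sigma_0>0$, independent of $r$ and $v_c$, with the following property. Let all $N$ followers have the engine $(\tau,\Lambda)$, and let $0<\sigma\le\sigma_0$. Then there is a maneuver of size at most $\varepsilon_N=C\sigma^{-1/4}e^{-\sigma N}$ for which
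\[
\max_{j\le N}\|d_{v,j}-r-hv_c\|_\infty\le\varepsilon_N,\qquad
\inf_td_N(t)\le r+hv_c-c\sigma^{-1/4}.
\]
\end{theorem}

\begin{proof}
Take the wave of Proposition~\ref{prop:wave}, and put $\xi_j(t)=\xi(j-N)(t-h(j-N))$ for $-R\le j\le N$. These signals solve the adaptive platoon on $t\in\mathbb R$, and $\|\xi_j\|\le C_2\gamma e^{-\sigma(N-j)}$. It remains to start the solution at a finite time.

For $j\ge1$, equations \eqref{eq:veh}--\eqref{eq:base} give $p_*y_j=(K/H)y_{j-1}+u_j^{\rm ff}+w_j$. Hence
\begin{equation}\label{eq:loc}
\xi_j=\mathcal T(y_{j-1},u_j^{\rm ff})+\mathcal T'\cN(\xi_j),\qquad
\mathcal T'=p_*^{-1}(\sigma,\sqrt\sigma s,s^2,-H,-K,p_*).
\end{equation}
The linear operators $\mathcal T,\mathcal T'$ are stable and proper. They are therefore causal and bounded on $\cH$, uniformly in $\sigma$. Fix $\gamma$ so small that, on the ball of radius $2C_2\gamma$, the map $\mathcal T'\cN$ has Lipschitz constant at most $1/4$. The first term in \eqref{eq:loc} then has norm at most $5C_2\gamma/4$. So the right side is a contraction of this ball, also after a small change of $(y_{j-1},u_j^{\rm ff})$, and its fixed point depends continuously on these inputs. If the inputs vanish for $t\le-t_0$, so does the fixed point, by causality. It is then the response of vehicle $j$ from steady cruise with $\hat k_j(-t_0)=0$.

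Multiply the head signals $y_j$ and $u_j$ by a fixed smooth step, translated to rise from $0$ to $1$ on $[-t_0,-t_0+1]$. As $t_0\to\infty$, the resulting head signals $y_j,v_j,a_j,e_j,u_j$ converge in $\cH$ to the original ones. By induction on $j$, the responses of the $N$ followers converge in $\cH$ to $\xi_1,\dots,\xi_N$.

For large $t_0$, the size bound follows from \eqref{eq:sob}, and the bound on the VP follows from Lemma~\ref{lem:vp}. At $t=0$, the last gap deviates from its cruise value by $e_N+hv_N\le C-c\sigma^{-1/4}$. Decrease $c$ and $\sigma_0$, and translate time by $t_0$.
\end{proof}

\section{Collision Avoidance in Long Platoons}\label{sec:ca}

Let $\Theta\subset(0,\infty)^2$ be a compact set of engine parameters. The signals $d_j-r$ do not depend on $r$. Define
\[
r_N=\sup\,\big(r-d_j(t)\big),
\]
where the supremum is over $t$, $1\le j\le N$, engines in $\Theta$, cruise speeds and admissible maneuvers. Every $r>r_N$ excludes collisions, and every $r<r_N$ permits one. The main result determines the order of $r_N$.

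\begin{theorem}\label{th:main}
Consider the platoon \eqref{eq:veh}, \eqref{eq:base}, \eqref{eq:law} under Assumption~\ref{as:ss}, with any $\Gamma$ and $Q$.
\begin{enumerate}
\item For either regressor and every barrier, $r_N\le C$ if $\beta=1$, and $r_N\le CN^{1/4}$ otherwise.
\item Let $\beta<1$, let the regressor be minimal, and let the barrier be analytic. Suppose that $\Theta$ has an interior point satisfying \eqref{eq:weak}. Then $r_N\asymp N^{1/4}$ for large $N$.
\item Under the hypotheses of 2), fix $v_c>0$ and $k>0$. There is $c_k>0$ such that, for all large $N$, some engines in $\Theta$ and some admissible maneuver of size at most $N^{-k}$ give
\[
\inf_td_N(t)\le r-c_k\Big(\frac N{\ln N}\Big)^{1/4}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
1) The numbers $E_j$ are bounded on $\Theta$, and $d_{v,j}\ge r$. Apply Theorem~\ref{th:upper}.

2) The set $\Theta$ contains an engine to which Theorem~\ref{th:lower} applies. Take $\sigma=X_1/N$ with $X_1$ constant, and $v_c=(1+1/h)\varepsilon_N$. The maneuver is then admissible, and
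\[
r_N\ge\big(c-(1+h)Ce^{-X_1}\big)(N/X_1)^{1/4}.
\]
The bracket is positive for large $X_1$. The upper bound is 1).

3) Take $\sigma=(k+1)\ln N/N$. For large $N$ we have $\varepsilon_N\le N^{-k}\le\min\{1,h\}v_c$, so the maneuver is admissible. Also $hv_c\le c\sigma^{-1/4}/2$ for large $N$, which gives the claim.
\end{proof}

\begin{remark}
In Remark~\ref{rem:ex}, take $R=1$, $k_p=0.2$ and $h=0.7$. Behind a nominal leader, the choices $\beta=1$ and $\beta=0$ have the same VP. They also have the same error dynamics \eqref{eq:err} and the same bounds in Lemma~\ref{lem:lyap}. The first is safe at all lengths with a fixed $r$. The second has $\Lambda_*=1/(1+k_ph^2/2)\approx0.953$. With the minimal regressor and an analytic barrier, no fixed $r$ is safe for it once $\Theta$ contains a neighborhood of $(\bar\tau,0.95)$.
\end{remark}

\begin{remark}
The spacing errors of the wave stay bounded. The gap closes because the velocity makes a large excursion, and for large $r$ the collision occurs at negative velocity, which \eqref{eq:veh} allows. If reversing is forbidden, the same maneuver brings some follower to a stop while the head barely changes speed. Since \eqref{eq:N} is odd, the opposite maneuver makes the last vehicle of a long platoon exceed any given speed. These are worst-case asymptotic statements: the maneuver is finely tuned, and the constants have not been optimized.
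\end{remark}

\section{Conclusion}

For strictly string stable multi-hop protocols with MRAC augmentation, a total static gain of one on the communicated baseline inputs makes collision avoidance independent of the platoon length. With a smaller gain, a standstill distance of order $N^{1/4}$ is sufficient. It is also necessary for weak engines under the minimal regressor and an analytic barrier, regardless of the adaptation gain and the barrier width. Hence an externally positive VP and bounded tracking errors do not by themselves make an adaptive platoon scalable. The lower bound does not cover $\beta>1$, efficiencies above $\Lambda_*$, non-analytic barriers, or regressors that contain the velocity. The growth of $r_N$ in those cases remains open when $\beta\ne1$.

\end{document}
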